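\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\fhw}{fhw}
\DeclareMathOperator{\subw}{subw}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}

\title{Rooted cyclic patterns: detection below submodular width, and homomorphism counting below fractional hypertree width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that for every fixed graph $F$ containing a cycle there is $\eps>0$ with the following property. In any graph with $m$ edges, all edge-rooted homomorphism counts of $F$ can be computed exactly in time $O(m^{\fhw(F)-\eps})$, and within a constant factor in time $O(m^{\subw(F)-\eps})$. Here $\fhw$ is fractional hypertree width and $\subw$ is submodular width. The second bound also suffices to detect copies of $F$, and both bounds extend to join queries of width greater than 1. As a consequence, entry-wise products of powers of the non-backtracking matrix can be summed in truly subquadratic time. The proofs rest on a new algorithm that evaluates a short sequence of weighted permutations, each ignoring part of its index, in time polynomially smaller than the dimension.
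\end{abstract}

\section{Introduction}
Small patterns, and the places where they occur, are basic statistics of a network. Maugis, Olhede and Wolfe~\cite{MOW} showed that every rooted subgraph count is given by a matrix formula. They also argued that, as patterns grow, algebra should overtake the exploration of neighborhoods. For sparse graphs, the cost of exploration now has precise benchmarks. In a graph with $m$ edges, the homomorphisms from a pattern $F$ can be counted in time $\tilde O(m^{\fhw(F)})$~\cite{GM,FAQ} and detected in time $\tilde O(m^{\subw(F)})$~\cite{Marx,PANDA}. The exponents $\subw(F)\le\fhw(F)$ are the submodular and fractional hypertree widths of $F$. For a graph $F$, both exceed 1 exactly when $F$ contains a cycle.

For which patterns can algebra beat these benchmarks? We show that it beats them whenever they are superlinear:

\begin{Theorem}\label{thm1}
Fix a graph $F$ containing a cycle. There is $\eps>0$ such that, in any graph with $m$ edges, all edge-rooted homomorphism counts of $F$ can be computed exactly in time $O(m^{\fhw(F)-\eps})$, and within a constant factor in time $O(m^{\subw(F)-\eps})$.
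\end{Theorem}

The algorithms of~\cite{MOW} evaluate formulas in the non-backtracking matrix $B$, whose powers may have $\Theta(m^2)$ non-zero entries. Our second result is that these powers need not be written down:

\begin{Theorem}\label{thm2}
Fix a formula in $B$ built from linear combinations, transposes, entry-wise products, and multiplications by $B$, $B^\top$, the edge reversal matrix or the all-ones matrix. Its row sums can be computed in time $O(m^{2-\eps})$, where $\eps>0$ depends on the formula.
\end{Theorem}

Earlier algebraic gains concern particular patterns. They include cliques~\cite{EG} and short cycles~\cite{AYZ,YZ}; for long cycles, the analysis in~\cite{DVW} gives a gain only if the matrix multiplication exponent is close to 2. The framework of~\cite{AHS} unifies such algorithms, but does not guarantee a strict gain. Undirected even cycles admit combinatorial gains that exploit their symmetry~\cite{NNP}. Closest to our work are the recent algorithms for sparse lopsided triangles~\cite{AV,ANV} and for hypercliques~\cite{ALPPW,Fischer,CIMY}. In particular,~\cite{ALPPW} beats the width bound for Loomis--Whitney joins.

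Where those methods give a gain, ours is far smaller. Its interest is that it applies to every cyclic pattern. For instance, it improves on the $O(m^{2-1/\lceil k/2\rceil})$ bound of~\cite{AYZ} for detecting directed $k$-cycles, for every $k\geq3$. It also detects every theta graph (two vertices joined by internally disjoint paths) in truly subquadratic time, although three long paths already have submodular width 2~\cite{BG}. To our knowledge, neither statement was known.

\section{Rooted patterns and their widths}
We allow a different array of weights on each edge of the pattern, and edges of any size. This covers directed and colored graphs as well as join queries.

\begin{Definition}[Rooted count]
A pattern is a hypergraph $F=(V,E)$ without isolated vertices, together with a root $r\in E$. An instance of size $m$ assigns to each $e\in E$ an array $\phi_e$ with one index per vertex of $e$. Each array is given as a list of at most $m$ non-zero entries, which are integers of absolute value $m^{O(1)}$. The rooted count at a tuple $a$ is
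\[
\kappa(a)=\sum_{x\,:\,x_r=a}\ \prod_{e\in E}\phi_e(x_e),
\]
where $x$ ranges over assignments of values to $V$, and $x_e$ is the restriction of $x$ to $e$.
\end{Definition}

At most $m$ rooted counts are non-zero. If $F$ is a graph and every $\phi_e$ is the adjacency matrix of $G$, then $\kappa(a)$ counts the homomorphisms from $F$ to $G$ that send the root to the directed edge $a$.

A tree decomposition of $F$ is a tree of subsets of $V$, called bags, such that each edge lies in a bag and the bags containing any one vertex form a subtree. The intersection of two adjacent bags is a separator. A polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$.

\begin{Definition}[Widths~\cite{GM,Marx}]
The width $\fhw(F)$ is the least $w$ for which $F$ has a tree decomposition whose bags each have a fractional edge cover of weight at most $w$. The width $\subw(F)$ is the least $w$ such that, for every polymatroid $h$ on $V$ with $h(e)\le1$ for all $e\in E$, some tree decomposition has $h(D)\le w$ for all its bags $D$.
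\end{Definition}

For example, the $k$-cycle has submodular width $2-1/\lceil k/2\rceil$ (see~\cite{NNP}). A theta graph has $\fhw\le2$, since deleting one vertex leaves a tree.

All our algorithms are deterministic and run on a word RAM with $O(\log m)$-bit words. Constants may depend on $F$.

\section{Main Results}
We give the precise statements and outline the proofs, which are completed in the Appendix.

\paragraph{Theorem~\ref{thm1}}
\emph{Fix a pattern $F$ and a real $w>1$. There are $\eps>0$ and $C\ge1$ such that the following can be done in time $O(m^{w-\eps})$ on instances of size $m$.}
\begin{itemize}
\item[(a)] \emph{If $\fhw(F)\le w$, compute all rooted counts.}
\item[(b)] \emph{If $\subw(F)\le w$ and the weights are non-negative, compute numbers $\tilde\kappa(a)$ with $\kappa(a)\le\tilde\kappa(a)\le C\kappa(a)$ for all $a$.}
\end{itemize}

Standard reductions turn homomorphisms into copies.

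\begin{Corollary}
Fix a graph $F$ containing a cycle, and let $G$ be a simple graph with $m$ edges. The edges of $G$ lying in a copy of $F$ can be found in time $O(m^{\subw(F)-\eps})$, also when $F$ and $G$ are directed. The copies of $F$ rooted at each edge can be counted exactly in time $O(m^{w-\eps})$, where $w$ is the largest $\fhw$ of a loopless quotient of $F$.
\end{Corollary}
\begin{proof}
For the first claim, apply (b) to the $O(\log m)$ colored instances given by color-coding~\cite{CC}. For the second, M\"obius inversion expresses the number of rooted copies as a linear combination of rooted homomorphism counts of quotients~\cite{CDM}; apply (a) to each.
\end{proof}

The algebraic part of Theorem~\ref{thm1} concerns arrays indexed by strings of $N$ bits. An operator is \emph{idle} on a set of bits if it is the Kronecker product of the identity on those bits with an operator on the others. A \emph{gate} is a matrix with at most one non-zero entry in each row and column. We specify a gate by a table over the bits on which it is not idle.

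\begin{Proposition}\label{chain}
For all $\delta>0$ and $L$ there is $\eps>0$ such that the following holds. Let $g_1,\dots,g_L$ be gates on $N$ bits, each idle on at least $\delta N$ bits. Let $Z,Z'$ be sets of at least $\delta N$ bits. Let $z$ be an array that does not depend on the bits in $Z$, given by its table on the other bits. Then the sums of $g_L\cdots g_1z$ over the bits in $Z'$ can all be computed in $O(2^{(1-\eps)N})$ operations, over any commutative ring in which 2 is invertible.
\end{Proposition}

To see how this applies to graphs, consider a sum of the kind produced by a theta graph:
\[
\sum_{u,v\in[m]}M_1(f_1(u),v)\,M_2(f_2(u),v)\,M_3(f_3(u),v),
\]
where the $f_i:[m]\to[m^{1-\delta}]$ are unrelated maps. Sort the values of $u$ by $f_i$, padding where necessary. Multiplication by the $i$th factor then ignores the last bits of $u$, while the sorting ignores $v$. Both are gates with many idle bits, so the sum takes truly subquadratic time.

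The proof of Theorem~\ref{thm1} shows that the hardest instances of every pattern are of a similar kind:
\begin{itemize}
\item[--] We split the instance into boundedly many regular parts. In each part, the sizes of the relations we can afford to list are described by an approximate polymatroid.
\item[--] By perturbing the polymatroid, we find a tree decomposition in which every bag too large to list is a product of at least two smaller relations.
\item[--] On such bags, dynamic programming becomes a sequence of gates, to which Proposition~\ref{chain} applies.
\end{itemize}

To prove Proposition~\ref{chain}, we insert between consecutive gates a decomposition $I=X+Y$. Here $X$ has low rank, and $Y$ is a short sum of operators that nearly exchange two blocks of bits. Terms containing a $Y$ are simpler than the original problem. The remaining term reduces to products of small sparse matrices with wide dense ones. These products are handled by a recursion that ends in Strassen's algorithm.

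Several tools are borrowed. The splitting procedure follows Marx~\cite{Marx} (see also~\cite{Jaguar}), and the perturbation is the Dilworth truncation~\cite{Schrijver}. We claim no novelty for the decomposition $I=X+Y$. It uses the interpolation argument of Alman and Williams~\cite{AW}. Related decompositions underlie the work of Hrube\v{s}~\cite{Hrubes}, the hyperclique algorithm of~\cite{ALPPW} and, as noted there, OpenAI's refutation of the Exponential Time Hypothesis. Adding several inputs and correcting for cross terms goes back to Pan~\cite{Pan}. Our contributions are the two reductions in Lemmas~\ref{transition} and~\ref{wide}, the resulting Proposition~\ref{chain}, and the passage from widths to gates.

We turn to formulas. For a simple graph with $m$ edges, index matrices by its $2m$ directed edges. Let $R$ be the permutation matrix that reverses each edge, and $J$ the all-ones matrix. Let $B_{uv}=1$ if $v$ starts where $u$ ends and is not the reverse of $u$, and $B_{uv}=0$ otherwise.

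\paragraph{Theorem~\ref{thm2}}
\emph{Let $\mathfrak F$ be the smallest set of formulas that contains the identity and is closed under integer linear combinations, transposes, entry-wise products, and multiplication on either side by $B$, $B^\top$, $R$ or $J$. For every $f\in\mathfrak F$ there is $\eps>0$ such that $f(B){\bf 1}$ can be computed in time $O(m^{2-\eps})$.}
\medskip

For example, writing ``$\cdot$'' for the entry-wise product, this covers $(B^{a}\cdot B^{b}\cdot(B^{c})^\top){\bf 1}$ for all fixed $a,b,c$. No assumption on the degrees is needed.

\section{Conclusion}
In sparse graphs, no cyclic pattern has its submodular width as the true exponent of detection, or its fractional hypertree width as the true exponent of homomorphism counting. An instance can only be as hard as the width predicts if its large bags have a product structure, and algebra can exploit any such structure.

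The results have three limits. The gain $\eps$ is extremely small, and we make no practical claim. At the submodular width we obtain constant-factor approximations rather than exact counts, because the parts of an instance use different tree decompositions and may be counted with overlap. Finally, Theorem~\ref{thm2} does not cover the operator product of two general intermediate matrices, such as the one in the 6-clique formula of~\cite{MOW}.

\section{Appendix}
The following conventions are in force:
\begin{itemize}
\item[--] Logarithms are in base 2 unless a base is shown, and $\tilde O$ hides factors polynomial in $N$ or $\log m$. Integer answers are computed modulo an odd number exceeding twice their largest possible absolute value.
\item[--] A gate \emph{alters only} a set $T$ of bits if each of its non-zero entries joins two strings that agree outside $T$. A product of gates is a gate.
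\item[--] Gates, and Kronecker products of $4\times4$ matrices on disjoint pairs of bits, are applied to an array in time near-linear in its size.
\end{itemize}

\subsection{Proof of Proposition~\ref{chain}}

\begin{Lemma}\label{route}
Suppose that the non-idle bits of a gate are divided into $q$ blocks. The gate is a product of $2q-1$ gates with the same idle bits, each altering only one block. These can be found in time near-linear in the size of its table.
\end{Lemma}
\begin{proof}
A gate is a diagonal matrix times a permutation. The Bene\v{s} network~\cite{Benes} writes any permutation of $\{0,1\}^n$, in near-linear time, as a product of permutations altering only bit $1,2,\dots,n,\dots,2,1$ in turn. Group these by blocks, and absorb the diagonal matrix into one factor.
\end{proof}

We use two invertible $4\times4$ matrices indexed by pairs of bits. The first, $U_0$, is the Walsh--Hadamard matrix, whose column $00$ is all ones. The second, $U_1$, has column $00$ equal to $e_{01}-e_{10}$, and other columns $e_{01}+e_{10}$, $e_{00}$ and $e_{11}$. For a set $\mu$ of disjoint pairs of bits and a string $x$, put
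\[
s_\mu(x)=\#\{\text{pairs of }\mu\text{ on which }x\text{ reads }00\}-|\mu|/4 .
\]

\begin{Definition}[Filter]
A filter consists of such a set $\mu$, a matrix $U\in\{U_0,U_1\}$ and a threshold $\Delta$. Its transform $H$ applies $U$ to each pair in $\mu$. Its support is $\cA=\{x:|s_\mu(x)|>\Delta\}$.
\end{Definition}

Copying and summing are instances of filters. Take $U=U_0$ and $\Delta<3|\mu|/4$. An array that does not depend on the bits of $\mu$ equals $Hz$, where $z$ is supported on strings that vanish on those bits, and these strings lie in $\cA$. Likewise, the sums of an array $y$ over those bits are entries of $4^{|\mu|}H^{-1}y$ on $\cA$.

\begin{Lemma}\label{swap}
Let $\mu$ have $p$ pairs, let $S$ exchange the two bits of every pair, and let $1\le\Delta\le p/2$. Then $I=X+Y$, where:
\begin{itemize}
\item[--] $X=H\Lambda H^{-1}$ for the filter $(\mu,U_1,\Delta)$, with $\Lambda$ diagonal and supported on $\cA$;
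\item[--] $Y$ is a linear combination of at most $(2\mathrm ep/\Delta)^{2\Delta}$ operators $ES$, where $E$ is a Kronecker product of $2\times2$ matrix units on at most $4\Delta$ bits.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $S_j$ exchange the bits of pair $j$. Put $A_j=(I-S_j)/2$ and $A=\sum_jA_j$. Column $x$ of $H$ is an eigenvector of $A$ with eigenvalue $t=s_\mu(x)+p/4$, and of $S$ with eigenvalue $(-1)^t$. Newton interpolation gives integers $c_i$ with $\sum_{i\le2\Delta}c_i\binom ti=(-1)^t$ for all integers $t$ such that $|t-p/4|\le\Delta$. Set
\[
Y=\sum_{i\le2\Delta}c_i\sum_{|Q|=i}\Big(\prod_{j\in Q}A_j\Big)S,
\]
where $Q$ ranges over subsets of $\mu$. Then $H^{-1}YH$ is diagonal and equals 1 outside $\cA$. Each $A_j$ is a combination of four products of matrix units. The number of terms is therefore at most $\sum_{i\le2\Delta}\binom pi4^i\le(2\mathrm ep/\Delta)^{2\Delta}$.
\end{proof}

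Given two filters and a gate $g$, a \emph{transition} takes an array $z$ supported on $\cA$ and returns the entries of $H'^{-1}gHz$ on $\cA'$. A \emph{product of type} $(\tau,\lambda,\beta)$ multiplies a square matrix of side $2^{\tau+\lambda}$, having at most $2^{\tau+2\lambda}$ non-zero entries, by a matrix with $2^\beta$ columns. Its naive cost is $2^{\tau+2\lambda+\beta}$. The next lemma reduces a transition to products whose side depends on the number of altered bits, rather than on the number of filter bits.

\begin{Lemma}\label{transition}
Let $c_0=2^{-32}$. Consider a transition on $N$ bits whose filters each have at most $p$ pairs and threshold $\Delta\le p$, and whose gate $g$ alters only $T$. Let $\tau,\lambda,\beta$ be integers with
\[
1\le\lambda\le c_0\Delta^2/p,\qquad \beta\ge\lambda,\qquad 2|T|\le\tau\le N-2\lambda-\beta .
\]
Suppose that $g$ has at least $4p+2\lambda+\beta$ idle bits outside both filters. Then the transition takes $\tilde O(2^{N-\lambda})$ operations plus $\tilde O(2^{N-\tau-2\lambda-\beta})$ products of type $(\tau,\lambda,\beta)$.
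\end{Lemma}
\begin{proof}
Let $t$ be the power of two with $4\lambda\le t<8\lambda$. Call $x$ \emph{skewed} on a set $\gamma$ of pairs if $|s_\gamma(x)|>2^{10}\sqrt{|\gamma|}$. By Chebyshev's inequality, a uniform string is skewed on $\gamma$ with probability at most $2^{-20}$. Hence, for $t$ sets sharing no bits,
\begin{equation}\label{rare}
\Pr[x\text{ is skewed on at least }t/10\text{ of them}]\le2^t2^{-2t}=2^{-t}.
\end{equation}

\emph{(i) Groups.} We partition $\cA\times\cA'$ into $N^{O(1)}$ rectangles $\cA_0\times\cA_0'$, whose sides are determined by the filter bits. Each rectangle comes with groups $\gamma_1,\dots,\gamma_t\subset\mu$ and $\gamma'_1,\dots,\gamma_t'\subset\mu'$, no two of which share a bit. Every $x\in\cA_0$ will be skewed on at least $9t/10$ of the $\gamma_i$, and every $x'\in\cA_0'$ on at least $9t/10$ of the $\gamma_i'$.

Order $\mu$. For $x\in\cA$, the partial sums of $s_\mu(x)$ move in steps of at most 1. So $\mu$ splits into three intervals $\mu_1,\mu_2,\mu_3$ with $|s_{\mu_i}(x)|\ge\Delta/3-1\ge\Delta/4$. Classify $x$ by these intervals. Each pair of $\mu'$ avoids the bits of some interval, so $\mu'$ splits into sets $\mu'_1,\mu_2',\mu_3'$ such that $\mu_i'$ avoids the bits of $\mu_i$. Classify $x'\in\cA'$ by an index $i$ with $|s_{\mu'_i}(x')|\ge\Delta/3$.

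Now hash $\mu_i$ into $t$ groups, using a pairwise independent family of size $N^{O(1)}$. For a fixed $x$ and one group $\gamma$, the value $s_\gamma(x)$ has mean of absolute value at least $\Delta/(4t)$, and variance at most $p/t$. By the inequalities of Markov and Chebyshev, with probability at least $9/10$,
\[
|\gamma|\le20p/t\quad\text{and}\quad|s_\gamma(x)|\ge\Delta/(4t)-\sqrt{20p/t}>2^{10}\sqrt{20p/t}.
\]
The last inequality follows from $t<8c_0\Delta^2/p$. Thus some hash function makes $x$ skewed on at least $9t/10$ groups. Classify $x$ by the first such function, and treat $x'$ and $\mu_i'$ in the same way. The classes can be listed by scanning the values of the filter bits. We treat each rectangle separately and add the results. By~\eqref{rare}, its sides have density at most $2^{-t}$.

\emph{(ii) Packing.} Take a linear code $\cC\subset\mathbb F_2^t$ of dimension $\lambda$ and minimum distance at least $t/5$. The Gilbert--Varshamov greedy construction gives one in $2^{O(t)}$ operations, which is within our budget.

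Among the idle bits outside the filters, give each bit of each group its own partner. We speak of input partners for the $\gamma_i$ and output partners for the $\gamma_i'$. Use $2\lambda$ further such bits to divide $z$ into arrays $z_{f,f'}$ indexed by $f,f'\in\cC$. For $c\in\cC$, let $\sigma_c$ exchange the bits of each $\gamma_i$ having $c_i=1$ with their partners. Define $\sigma_c'$ likewise from the $\gamma_i'$. All these permutations commute.

Let $K$ apply $U$ to the pairs of input partners, and let $K'$ apply $U'^{-1}$ to the pairs of output partners. Then $HK$ commutes with each $\sigma_c$, and $H'^{-1}K'$ commutes with each $\sigma'_c$. Replace $z$ by $(KK')^{-1}z$, which is still supported on $\cA_0$. We now need the entries on $\cA_0'$ of $\Psi z_{f,f'}$, where $\Psi=H'^{-1}K'gHK$. Define
\begin{equation}\label{pack}
a_{f'}=HK\sum_f\sigma_fz_{f,f'},\qquad
b_f=H'^{-1}K'\sum_{f'}\sigma'_{f'}g\,\sigma_f\,a_{f'} .
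\end{equation}
The commutation rules give
\[
\sigma'_{f'}b_f=\sum_{c,c'\in\cC}\sigma'_{c'}\Psi\sigma_c\,z_{f+c,f'+c'} .
\]
The term $c=c'=0$ is the one we want. We compute the others on $\cA_0'$ and subtract them.

\emph{(iii) Cross terms.} Suppose $c\ne0$. For each $x\in\cA_0$, the permutation $\sigma_c$ moves at least $t/5-t/10$ skewed groups to the input partners. By~\eqref{rare}, $\sigma_cz_{f+c,f'+c'}$ is supported on a $2^{-t}$ fraction of the values of those partners. Apart from $K$, every factor of $\sigma'_{c'}\Psi$ is idle on them. Apply these factors to the non-zero slices only, restrict to $\cA'_0$, and apply $K$ last.

Suppose instead that $c=0$ and $c'\ne0$. By the same argument, the required entries of $\Psi z_{f,f'+c'}$ involve a $2^{-t}$ fraction of the values of the output partners. Apply $K'$ first, on $\cA_0$. The other factors of $\Psi$ are idle on the output partners, so we apply them to the required slices only.

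Each cross term thus costs $\tilde O(2^{N-2\lambda-t})$, and there are at most $2^{4\lambda}\le2^t$ of them.

\emph{(iv) The main term.} The arrays $a$ and $b$ each have $2^{N-\lambda}$ entries in total. So everything in~\eqref{pack} is within budget, except multiplication by the block matrix $M=(\sigma'_{f'}g\sigma_f)_{f,f'}$. Use $\beta$ remaining idle bits to index the columns to which $M$ is applied. On the other bits, $M$ has at most $2^{N-\beta}$ non-zero entries, and we list them.

Let $\bar T$ consist of $T$ and the partners of its bits. If $M$ joins row $(f,y)$ to column $(f',x)$, then $\sigma_fy$ and $\sigma'_{f'}x$ agree outside $\bar T$. Therefore $M$ is a direct sum, indexed by this common value, of matrices of side $2^{|\bar T|+\lambda}$ with at most $2^\lambda$ non-zero entries per row. Since $|\bar T|\le\tau$, grouping the summands gives the stated products.
\end{proof}

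Call a triple $(\tau,\lambda,\beta)$ of positive reals \emph{easy} if, for some $\eps>0$, products of type $(\tau n,\lambda n,\beta n)$ take $O(2^{(\tau+2\lambda+\beta-\eps)n})$ operations as $n\to\infty$. We suppress rounding: by padding or splitting, a change of $O(1)$ bits costs a constant factor.

\begin{Lemma}\label{wide}
Let $C_0=16000$. Every triple of positive reals with $\beta\ge C_0(\tau+\lambda)$ is easy.
\end{Lemma}
\begin{proof}
If $\tau\le\lambda/10$ and $\beta\ge\tau+\lambda$, treat the sparse matrix as dense. Strassen's algorithm~\cite{Strassen} gives the exponent $1.81(\tau+\lambda)+\beta<\tau+2\lambda+\beta$, so the triple is easy.

Now suppose that $\tau>\lambda/10$ and $\rho:=\beta/(8000\tau)\ge2$. Put $\nu=\tau+2\lambda<21\tau$ and
\[
\Delta=\frac{\lambda}{40\log(\nu/\lambda)},\qquad
\tau'=\frac{\tau}{2\rho},\qquad\lambda'=\frac{c_0\Delta^2}{\nu},\qquad\beta'=\frac\beta2 .
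\]
We show that $(\tau,\lambda,\beta)$ is easy if $(\tau',\lambda',\beta')$ is. Numbers of bits and thresholds are measured in units of $n$.

Split the rows and columns of the sparse matrix into pieces with at most $d=2^{\lambda n}$ non-zero entries. This at most doubles its side, and is undone by copying inputs and adding outputs. Name each non-zero entry in two ways: by its column piece and its position in that piece, and by its row piece and its position in that piece. The split matrix is then $P^\top gP$. Here $P$ copies its input along $\lambda$ bits, and $g$ is a gate on a register of $\nu$ bits.

Divide the register into $q=\lfloor\beta/(2\nu)\rfloor$ blocks, each of size at most $4\nu^2/\beta\le\tau'/2$. Lemma~\ref{route} gives $g=g_L\cdots g_1$ with $L=2q-1$. Among the $\beta$ column bits, reserve disjoint slots $0,\dots,L$ of $\nu$ bits each. Let $I=X_s+Y_s$ be the decomposition of Lemma~\ref{swap} for the exchange of the register with slot $s$, with threshold $\Delta$. Telescoping gives
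\begin{align}\label{tele}
P^\top gP={}&P^\top X_Lg_L\cdots X_1g_1X_0P\notag\\
&+\sum_{s=0}^LP^\top X_Lg_L\cdots X_{s+1}g_{s+1}\,Y_s\,g_s\cdots g_1P .
\end{align}

Our choice of $\Delta$ ensures $2\Delta\log(2\mathrm e\nu/\Delta)\le\lambda/2$. So $Y_s$ has at most $\sqrt d$ terms $(E_1\otimes E_2)S$, with $E_1$ on the register and $E_2$ on slot $s$. Moving $S$ to the input, we evaluate the corresponding term of~\eqref{tele} as follows. First exchange the row index of the input with slot $s$. Next apply $P^\top X_Lg_L\cdots X_{s+1}g_{s+1}E_1$, which does not involve slot $s$. Finally apply $E_2g_s\cdots g_1P$ to slot $s$. The summation $P^\top$ now comes before the copying $P$, so no array has more than $O(2^{(\nu+\beta)n}/d)$ entries. The second line of~\eqref{tele} therefore costs $\tilde O(2^{(\nu+\beta-\lambda/2)n})$.

The first line is a sequence of $L+2$ transitions, with diagonal multiplications on the supports between them. Its end filters are those for copying and summing. Each transition involves at most two slots, leaving at least $\beta-2\nu\ge4\nu+2\lambda'+\beta'$ idle bits. Lemma~\ref{transition} reduces it to products of type $(\tau',\lambda',\beta')$. This proves the implication.

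Start with $\beta\ge C_0(\tau+\lambda)$ and repeat this step while $\tau>\lambda/10$. Each step gives $\rho'=\rho^2$ and $\beta'\ge\tau'+\lambda'$, so it remains to show that the process stops. After $j$ steps, $\log\rho\ge2^j$. Let $u_j$ be the value of $5+\log(\tau/\lambda)$ at that point. If the process never stops, then always $u_j>1$ and $\log(\nu/\lambda)\le u_j$. Hence
\[
u_{j+1}\le2u_j+2\log u_j-2^j+O(1).
\]
In particular $\log u_j=O(j+1)$, and so
\[
\frac{u_{j+1}}{2^{j+1}}\le\frac{u_j}{2^j}-\frac12+O\Big(\frac{j+1}{2^j}\Big).
\]
Summing makes $u_j$ negative for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{chain}]
Let $k=5C_0+11$. After adding $O(1)$ dummy bits, divide the bits into $q$ blocks of equal size $p$. Choose the constant $q\ge k+2$ so that $kp\le\delta N/2$. Any permutation of the bits is a product of at most $q^2$ permutations involving two blocks each: fill the blocks in order, exchanging bits with one later block at a time. Inserting such permutations, we may assume that $Z$, $Z'$ and the idle set of each gate contain $k$ whole blocks. It suffices to sum over those blocks of $Z'$. By Lemma~\ref{route}, we may also assume that each gate alters only one block.

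For the induction we need a slightly larger class of problems. A \emph{labeling} marks one block as target, $k$ blocks as idle and the rest as control. In a \emph{labeled sequence}, each gate has a labeling and a set of exceptional bits. The gate alters only its target block and its exceptional bits, and it is idle on the non-exceptional bits of its idle blocks. The input does not depend on the idle blocks of the first labeling, and the output is summed over those of the last. After adding an identity gate at each end, our problem has this form with no exceptional bits.

The \emph{distance} $\Phi$ of a sequence is the number of blocks on which two consecutive labelings differ, summed over all gaps between gates. We prove by induction on $\Phi$ that, for each $\xi\in(0,1]$, there is $\eps(\Phi,\xi)>0$ with the following property. Sequences of distance at most $\Phi$, with at most $(1-\xi)p$ exceptional bits in total, take $O(2^{(1-\eps(\Phi,\xi))N})$ operations.

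First multiply together consecutive gates with equal labelings. Their tables have size at most $2^{N-(k-1)p}$, so this is cheap, and it leaves at most $\Phi$ gaps. If $\Phi=0$, one gate remains. There are then at least $(k-1)p$ bits on which the input does not depend, on which the gate is idle, and over which we sum. Delete them, evaluate directly, and multiply by a power of two.

Let $\Phi>0$. All labelings use each label equally often. So at each gap $s$ there is an exchange $S_s$ of two blocks that brings the later labeling strictly closer to the earlier one. Apply Lemma~\ref{swap} to $S_s$ with $\Delta=\eta p$, where $\eta>0$ is chosen below, and insert $X_s=I-Y_s$ at every gap. Expanding, the original sequence equals the sequence with all the $X_s$ inserted, plus a signed sum of sequences with $Y_s$ inserted at a non-empty set of gaps.

In the latter, expand each $Y_s$ into terms $ES_s$. Absorb $E$ into the next gate, declaring its bits exceptional. Move $S_s$ to the output by conjugating all later gates. This reduces the distance at gap $s$ and preserves it at the other gaps. We obtain at most $2^\Phi(2\mathrm e/\eta)^{2\eta p\Phi}$ labeled sequences of distance at most $\Phi-1$, each with at most $4\eta p\Phi$ additional exceptional bits. Choose $\eta$ so that
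\[
4\eta\Phi\le\xi/2\quad\text{and}\quad2\eta\Phi\log(2\mathrm e/\eta)\le\eps(\Phi-1,\xi/2)/2 .
\]
By induction, their total cost is polynomially below $2^N$.

The sequence with all the $X_s$ inserted is a sequence of transitions. At its ends we use the filters for copying and summing on two idle blocks. Each gate alters at most $2p$ bits, and has at least $(k-5)p$ idle bits outside its two filters. Lemma~\ref{transition} applies with $\tau=4p$, $\lambda=c_0\eta^2p$ and $\beta=5C_0p$. By Lemma~\ref{wide}, the resulting products also have total cost polynomially below $2^N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
We prove both parts together. For (a), fix a tree decomposition witnessing $\fhw(F)\le w$, and let $\cD$ be the family of subsets of its bags. For (b), let $\cD$ be the family of all subsets of $V$. A \emph{profile} is a monotone function $h:\cD\to[0,w]$ such that $h(\emptyset)=0$, $h(e)\le1$ for all $e\in E$, and
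\begin{equation}\label{sub}
h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y)\qquad\text{whenever }X\cup Y\in\cD .
\end{equation}

Call a partition $X=A_1\cup\dots\cup A_j$ \emph{independent} if $h(X)=\sum_ih(A_i)$. For disjoint $A$ and $A'$, the quantity $h(A)+h(A')-h(A\cup A')$ is non-negative and monotone in both sets. Hence an independent partition of $X$ induces an independent partition of each subset of $X$. It follows that the common refinement of two independent partitions is independent. The parts of the finest one are the \emph{components} of $X$. Let $c(X)$ be the number of components on which $h$ is positive.

\begin{Lemma}\label{product}
For every profile $h$ there is a tree decomposition in which each bag $D$ has $h(D)<w$ or $c(D)\ge2$. In case (a), the fixed decomposition has this property.
\end{Lemma}
\begin{proof}
In case (a) we work inside one bag at a time. We use the Dilworth truncation theorem~\cite[Chapter~48]{Schrijver}: if $f$ is submodular on pairs of intersecting sets, then the minimum of $\sum_if(X_i)$ over partitions of $X$ into non-empty sets is a submodular function of $X$.

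Ignore the vertices $v$ with $h(\{v\})=0$, which affect neither $h$ nor $c$. Apply the theorem to $f=h-t$ for a small $t>0$. The minimum is then attained by the components, so $h-tc$ is submodular. It is also monotone. Indeed, for small $t$ we need only consider $X\subset Y$ with $h(X)=h(Y)$. Each component $A$ of $Y$ then has $h(A\cap X)=h(A)$, so $c(X)\ge c(Y)$.

Thus $h'=(h-tc)/(1-t)$ is a polymatroid, and $h'\le1$ on all subsets of edges. In case (b), the definition of $\subw$ gives a decomposition with $h'(D)\le w$ for all bags. In case (a), the same bound follows from Shearer's inequality: $h'(D)\le\sum_ey_eh'(e\cap D)$ for every fractional edge cover $y$ of $D$. Finally, if $h(D)=w$, then $h'(D)\le w$ forces $c(D)\ge w>1$.
\end{proof}

A \emph{system} consists of a family $\cS\subset\cD$ that is closed under subsets and contains $E$, with a non-empty list $R_X$ of assignments to $X$ for each $X\in\cS$. We require $R_Y$ to be the projection of $R_X$ whenever $Y\subset X$. Its \emph{solutions} are the assignments $x$ with $x_X\in R_X$ for all $X\in\cS$.

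Let $d(X|Y)$ be the largest size of a fiber of the projection $R_X\to R_Y$. Put $h(X)=\log_m|R_X|$ on $\cS$, and $h=w$ on $\cD\setminus\cS$. The system is \emph{$\xi$-regular} if~\eqref{sub} holds up to an additive error $\xi$, and $d(X|Y)\le m^\xi|R_X|/|R_Y|$ for all $Y\subset X\in\cS$.

\begin{Lemma}\label{evaluate}
For each $\delta>0$ there is $\xi=\xi(\delta)>0$ such that the following holds. Take a $\xi$-regular system with $|R_e|\le m$ for all $e\in E$ and $|R_X|\le m^{w-\delta}$ for all $X\in\cS$. In time $O(m^{w-\xi})$ we can compute all rooted counts restricted to some set of assignments that contains its solutions. In case (a), this set is exactly the set of solutions.
\end{Lemma}
\begin{proof}
There are finitely many choices of $\cS$, so fix one. Consider the compact set of profiles $h^*$ that are at most $w-\delta$ on $\cS$ and equal to $w$ elsewhere. For each $h^*$ we will find $\eta>0$ and an $O(m^{w-\eta})$ algorithm for the $\eta$-regular systems with $\|h-h^*\|_\infty<\eta$. Finitely many of these open balls cover the compact set. By compactness again, for sufficiently small $\xi$ they contain the function $h$ of every system in the statement. This will prove the lemma.

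Fix $h^*$, and take components with respect to it. Let $\delta'$ be the least positive difference between two of its values. For $Y\subset X\in\cS$ we have
\begin{equation}\label{sizes}
|R_X|\le m^{h^*(X)+\eta},\qquad d(X|Y)\le m^{h^*(X)-h^*(Y)+3\eta}.
\end{equation}
Call the sets in $\cS$ light, and the others heavy. Take the decomposition of Lemma~\ref{product}, and attach the root edge $r$ as a new bag at its top. We sum over the assignments that satisfy $x_X\in R_X$ for every light $X$ contained in a bag. In case (a), these are all the constraints of the system.

Assign each weight $\phi_e$, and the indicator of each such $R_X$, to one bag containing its variables. We run the usual dynamic program, in which each bag passes to its parent a table of partial sums indexed by their separator. A light bag $D$ takes time $\tilde O(|R_D|)$. The heavy bags form \emph{clusters}, namely maximal subtrees joined by heavy separators. A cluster has a bounded number of input tables, each on a light subset of one of its bags. It must return a table on a light subset of its top bag. We compute this table by Proposition~\ref{chain}.

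\emph{(i) Grids.} Let $D$ be a heavy bag. Since $c(D)\ge2$, its components $A$ are light. So every relevant assignment to $D$ lies in the \emph{grid} $\prod_AR_A$.

Let $S\subset D$ be a heavy separator. Each component of $S$ lies in a component of $D$, so $S$ has a grid too. Moreover $h^*(A\cap S)=h^*(A)$ for every component $A$ of $D$, because both sides sum to $w$. The projection between the two grids is therefore a product of maps
\[
R_A\longrightarrow\prod_{A'\subset A\cap S}R_{A'},
\]
where $A'$ ranges over components of $S$. By~\eqref{sizes}, each map has fibers of size at most $m^{3\eta}$. Split $R_A$ into at most $m^{3\eta}$ classes on which the map is injective. Do this for each incident pair $(D,S)$ in the cluster, and sum over the $m^{O(\eta)}$ choices of classes. For a fixed choice, each point of the top grid extends to at most one assignment on the cluster.

\emph{(ii) Encoding.} Use $N=(w+|V|\eta)\log m+O(1)$ bits. Encode a grid point by giving each component $A$ a field of $\lceil(h^*(A)+\eta)\log m\rceil+1$ bits, and setting the unused bits to zero. Any injective partial rewriting of the content of one component of $D$ is a gate. It is idle on the content of another positive component, and hence on at least $\delta'\log m$ bits.

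Start from the all-ones array. Diagonal gates that check one field at a time, and then the unused bits, turn it into the indicator of the top grid. Now make a depth-first tour of the cluster. To move from $D$ to a neighbor $D'$, apply the injections from the grid of $D$ to that of $D\cap D'$, one component at a time. Then apply the inverses of the injections from the grid of $D'$.

\emph{(iii) Tables.} On the first visit to $D$, we multiply by its input tables. Consider a table on a light set $X\subset D$. Since $\sum_Ah^*(A\cap X)=h^*(X)<w$, some component $A$ has $h^*(A\cap X)\le h^*(A)-\delta'$. Let $b$ be the largest power of two not exceeding $m^{\delta'}$. Cut the fibers of $R_A\to R_{A\cap X}$ into pieces of size at most $b$. The number of pieces is at most
\[
|R_A|/b+|R_{A\cap X}|\le2m^{h^*(A)+\eta}/b .
\]
So one gate rewrites the field of $A$ as a piece together with a position in that piece. The table does not depend on the position. Multiplication by it is thus a diagonal gate with $\log b$ idle bits. We apply this gate and undo the rewriting.

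At the end of the tour, the entry at each point of the top grid is the weight of its extension to the cluster, or zero if there is none. Rewrite once more for the light output set, and sum over the position bits. The output table is obtained by scanning the remaining $2^N/b$ entries.

The number of gates is bounded in terms of $F$, and their tables take time $\tilde O(m^{w-\delta'+O(\eta)})$ to build. For small $\eta$ and large $m$, each gate is idle on at least $\delta'N/(2w)$ bits, and at least as many bits are summed over. Proposition~\ref{chain} therefore gives a total time of $O(m^{w-\eps'+O(\eta)})$, where $\eps'>0$ does not depend on $\eta$. Taking $\eta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Set $\delta_1=(w-1)/2$ and $\delta_{s+1}=\min\{\delta_s,\xi(\delta_s)\}/2$, and let $\theta=\delta_{2^{|V|}+1}$. Begin with the supports of the $\phi_e$ and their projections, intersecting lists on the same set. Here and after every later step, we delete tuples until the lists are projections of one another. Using counters, this takes near-linear time, and it preserves the solutions. We discard a system if one of its lists becomes empty.

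We maintain the bound $|R_X|\le m^{w-\delta_s}$, where $s=|\cS|$, and apply the first applicable rule below.
\begin{itemize}
\item[--] \emph{Split.} Suppose $d(X|Y)>m^\theta|R_X|/|R_Y|$ for some $Y\subset X\in\cS$. Divide $R_Y$ according to whether the fiber in $R_X$ has size greater than $m^{\theta/2}|R_X|/|R_Y|$, and continue with both systems.
\item[--] \emph{Join.} Suppose $X,Y\in\cS$, $X\cup Y\in\cD\setminus\cS$ and $m^\theta|R_X||R_Y|/|R_{X\cap Y}|\le m^{w-\delta_{s+1}}$. Add the join of $R_X$ and $R_Y$ as $R_{X\cup Y}$, with its projections on the subsets not yet in $\cS$.
\end{itemize}
A split partitions the solutions, and a join preserves them. A join is made only when no split applies, so it has at most $m^{w-\delta_{s+1}}$ tuples. The size bound is thus maintained.

In one branch of a split, $d(X|Y)$ falls by a factor of at least $m^{\theta/2}$. In the other, $|R_Y|=d(Y|\emptyset)$ does. Deleting tuples increases none of these quantities, and there are at most $2^{|V|}$ joins along a branch. So the process has bounded depth. It takes time $\tilde O(m^{w-\theta})$ and ends with at most $C$ systems, where $C$ does not depend on $m$. Their solutions partition the assignments of non-zero weight.

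We check that a final system with $|\cS|=s$ is $2\delta_{s+1}$-regular. The bound on fibers holds because no split applies. If $X$ or $Y$ lies outside $\cS$, then~\eqref{sub} follows from monotonicity. If $X\cup Y\in\cS$, then $R_{X\cup Y}$ is contained in the join of $R_X$ and $R_Y$, which gives~\eqref{sub} with error $\theta$. In the remaining case no join applies, so the error is at most $\theta+\delta_{s+1}$.

Since $2\delta_{s+1}\le\xi(\delta_s)$, Lemma~\ref{evaluate} applies to every final system. Add the results. In case (a), each assignment of non-zero weight is counted exactly once. In case (b), it is counted at least once and at most $C$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
Let $P$ and $Q$ be the matrices recording the end vertex and the start vertex of each directed edge. Then $B=PQ^\top-R$, and each of $P$, $Q$ and $R$ has $2m$ non-zero entries.

Call a matrix $M$ \emph{narrow} if $M_{uv}$ is a sum of products $\prod_e\phi_e(x_e)$ over the assignments to a fixed pattern, with two distinguished vertices set to $u$ and $v$. We require each array to have at most $2m$ non-zero entries. We also require a tree decomposition in which each bag is covered by two edges and some bag contains both distinguished vertices. Every vertex ranges over the directed edges or the non-isolated vertices of the graph. We give it a singleton edge carrying the all-ones array on that range.

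The identity is narrow, and transposes of narrow matrices are narrow. For an entry-wise product, identify the distinguished vertices of the two patterns, and join the bags that contain them. To multiply on the right by $P$, $Q$, $R$ or one of their transposes, add a vertex $v'$, an edge $\{v,v'\}$ carrying that matrix, and a bag $\{u,v,v'\}$. This bag is covered by $\{u\}$ and $\{v,v'\}$. To multiply on the right by $J$, add a vertex $v'$ and a bag $\{u,v'\}$. Multiplication on the left is symmetric.

By induction, $f(B)$ is a fixed integer combination of narrow matrices. The row sums of each are the rooted counts, with root $\{u\}$, of a pattern with $\fhw\le2$. Theorem~\ref{thm1}(a), with $w=2$, computes them in time $O(m^{2-\eps})$.\qed

\end{document}
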